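# Noisy Action Robust Reinforcement Learning without Continuity: Duality Gaps and Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Noisy Action Robust MDP (NR-MDP), an agent selects an action $a$, an adversary selects $b$, and the system executes $(1-\alpha)a+\alpha b$. The existing theory assumes that rewards and dynamics are continuous in the action. We determine what remains without this assumption.

For discounted Borel MDPs with bounded rewards and a compact convex action set in $\mathbb R^d$, the game has a value for all but countably many $\alpha$. Two-state examples show that this is best possible and give a full characterization of the lower and upper value curves. In infinite dimension the value can fail to exist at every $\alpha\in(0,1)$.

We then consider learning from $n$ simulator calls, with finitely many states and actions in $[0,1]^d$. For $|\mathcal S|\ge4$, $\gamma\ge1/2$ and $n\ge|\mathcal S|/(1-\gamma)$, the minimax loss in normalized value, averaged over $\alpha$, is of order $\big(|\mathcal S|/((1-\gamma)n)\big)^{1/(d+2)}$ up to a logarithmic factor. The upper bound covers all Borel MDPs, while the lower bound already holds for Lipschitz ones. The averaging over $\alpha$ cannot be removed.

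## 1 Introduction

Control problems are often discontinuous in the action. A slightly larger torque may decide whether a foot touches the ground or whether a grasp holds. Errors in execution matter most in such problems, so it is natural to ask what a robustness criterion guarantees for them.

Tessler, Efroni and Mannor (2019) introduced two criteria for errors in execution. In the *Probabilistic Action Robust MDP* (PR-MDP), an adversary replaces the agent's action with probability $\alpha$. In the *Noisy Action Robust MDP* (NR-MDP), the two actions are averaged with weights $1-\alpha$ and $\alpha$. They showed that the NR-MDP has a value when the state space is finite and the model is continuous in the action, and that the agent may need to randomize. Dropping continuity raises two difficulties: (i) discontinuous games need not have a value (Sion & Wolfe, 1957), and (ii) without a modulus of continuity, finitely many samples cannot locate a good action in a continuum.

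We show that the NR-MDP avoids both difficulties at almost every $\alpha$. The reason is that noise in the executed action can be supplied by either player. The agent at level $\alpha$ and the adversary at a slightly higher level can therefore each impose the *same* smoothed game, however irregular the original model is.

In Section 3 we use this observation to prove that, with finite-dimensional actions, the value exists outside a countable set of levels. We then construct examples showing that nothing more can be said about the two value curves. In Section 4 we turn to learning with finitely many states and prove a lower bound that matches our algorithm up to a logarithm. In the worst case over models and on average over $\alpha$, assuming Lipschitz continuity gains at most this logarithm. Under the PR-MDP criterion, the corresponding loss does not tend to zero at all.

## 2 Preliminaries

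### 2.1 Markov Decision Process

We consider a discounted MDP $(\mathcal S,\mathcal A,P,r,\gamma)$ with $\gamma\in(0,1)$ and initial distribution $\rho$, and write $H=1/(1-\gamma)$. The following is assumed throughout, except in Proposition 4(i).

**Assumption 1.** $\mathcal S$ is a standard Borel space. The set $\mathcal A\subset\mathbb R^d$, $d\ge1$, is compact and convex with nonempty interior. The reward $r:\mathcal S\times\mathcal A\to[0,1]$ and the transition kernel $P$ are Borel measurable.

A *policy* is a stationary stochastic policy, that is, a Borel kernel from $\mathcal S$ to $\mathcal A$.

### 2.2 Noisy Action Robust MDP

Let $\alpha\in[0,1]$. At state $s_t$, the agent draws $a_t\sim\pi(s_t)$ and the adversary independently draws $b_t\sim\bar\pi(s_t)$. The executed action is $z_t=(1-\alpha)a_t+\alpha b_t$. We normalize returns to $[0,1]$:
$$J_\alpha(\pi,\bar\pi)=(1-\gamma)\,\mathbb E_{s_0\sim\rho}\sum_{t\ge0}\gamma^t r(s_t,z_t),\qquad v^\pi_\alpha=\inf_{\bar\pi}J_\alpha(\pi,\bar\pi).$$
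The lower and upper values are
$$L(\alpha)=\sup_\pi\inf_{\bar\pi}J_\alpha(\pi,\bar\pi)\ \le\ U(\alpha)=\inf_{\bar\pi}\sup_\pi J_\alpha(\pi,\bar\pi).$$
The game *has a value* at $\alpha$ if they are equal. Tessler et al. take the inner optimization over deterministic policies. For finite $\mathcal S$ this makes no difference, since fixing one player leaves an MDP.

## 3 The Value of a Discontinuous NR-MDP

In this section we introduce an auxiliary game that lies between two robustness levels. We use it to bound the duality gaps $U-L$, and then show that the bound is exact.

**Definition 1.** Let $0\le\alpha<\beta\le1$ and $\sigma=\beta-\alpha$. In the *dithered game*, the players choose $a,b\in\mathcal A$ and the executed action is
$$z=(1-\beta)a+\sigma\xi+\alpha b,$$
where $\xi$ is uniform on $\mathcal A$ and drawn afresh at each step. Denote the normalized return by $\tilde J(\pi,\bar\pi)$, and let
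$$\operatorname{gap}(\pi,\bar\pi)=\sup_{\pi'}\tilde J(\pi',\bar\pi)-\inf_{\bar\pi'}\tilde J(\pi,\bar\pi').$$
The policy $\pi^+$ draws $a\sim\pi$ and plays $\frac{(1-\beta)a+\sigma\xi}{1-\alpha}$. The policy $\bar\pi^+$ draws $b\sim\bar\pi$ and plays $\frac{\alpha b+\sigma\xi}{\beta}$. Both actions lie in $\mathcal A$ by convexity.

**Proposition 1.** *For all policies, $J_\alpha(\pi^+,\bar\pi)=\tilde J(\pi,\bar\pi)=J_\beta(\pi,\bar\pi^+)$. Consequently,*
$$U(\beta)-v_\alpha^{\pi^+}\le\operatorname{gap}(\pi,\bar\pi).$$

*Proof.* The executed action has the same law in all three cases. Hence $v_\alpha^{\pi^+}=\inf_{\bar\pi'}\tilde J(\pi,\bar\pi')$ and $U(\beta)\le\sup_{\pi'}\tilde J(\pi',\bar\pi)$. ∎

The proposition never compares the smoothed model with the original one, and the two may be far apart.

### 3.1 Existence of the Value

The dithered game can be approximated by a game with finitely many actions. This gives the following result (see proof in Appendix A.2).

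**Theorem 2.** *For all $0\le\alpha<\beta\le1$,*
$$U(\beta)\le L(\alpha)\le U(\alpha).\tag{1}$$
*In particular, $\sum_{\alpha\in[0,1]}\big(U(\alpha)-L(\alpha)\big)\le1$, and the NR-MDP has a value for all but countably many $\alpha$.*

In words, any increase in the adversary's strength makes up for having to announce its policy first.

### 3.2 Limits of the Existence Result

The next result shows that (1) is the only constraint on the two curves (see proof in Appendix B.1).

**Theorem 3.** *Let $L_0,U_0:(0,1)\to[0,1]$ satisfy (1) for all $0<\alpha<\beta<1$. For every $\gamma$ there are a two-state MDP with $\mathcal A=[0,1]$ and an initial distribution such that $L=L_0$ and $U=U_0$ on $(0,1)$.*

Thus any countable subset of $(0,1)$ can be the set of levels without a value, with any positive gaps of total at most one. For example, there is an NR-MDP that has a value at $\alpha\in(0,1)$ exactly when $\alpha$ is irrational.

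Three other natural improvements of Theorem 2 also fail (see proof in Appendix B.2).

**Proposition 4.** *Each of the following holds in some one-state MDP with Borel reward in $[0,1]$, simultaneously for all $\alpha\in(0,1)$.*

*(i) $\mathcal A$ is compact, convex and metrizable, but infinite-dimensional, and $L(\alpha)=0$ while $U(\alpha)=1$.*

*(ii) $\mathcal A=[0,1]$ and the value is $1$, but $v^\pi_\alpha=0$ for every $\pi$ concentrated on a countable set.*

*(iii) $\mathcal A=[0,1]$ and the value exists, but no agent policy attains it.*

Tessler et al. showed that deterministic policies can be suboptimal. By part (ii), without continuity even countable mixtures of them can lose the entire value.

## 4 Learning a Discontinuous NR-MDP

In this section $\mathcal S$ is finite. A *learner* knows $\mathcal S,\mathcal A,\gamma,\rho$ and $\alpha$. It makes at most $n$ adaptive queries $(s,z)$, each of which returns $r(s,z)$ and a fresh sample from $P(\cdot\mid s,z)$. It then outputs a policy $\hat\pi$ and incurs the *loss* $L(\alpha)-v_\alpha^{\hat\pi}$. Learners are Borel functions of $\alpha$, the data and a random seed, so the loss is universally measurable.

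### 4.1 An Algorithm

Algorithm 1 estimates the dithered game, solves it, and lets the agent supply the noise.

> **Algorithm 1: Dithered Robust Planning**
>
> **Input:** levels $\alpha<\beta$ and a budget $n$.
>
> **Initialize:** $\sigma=\beta-\alpha$, $N=\lfloor n/|\mathcal S|\rfloor$, $m=\lceil N\sigma^d/2\rceil$, and the finite net $Z\subset\mathcal A$ of Lemma 10 with $\eta=1/n$.
>
> 1. At every state, query $N$ independent uniform actions.
> 2. For each $s\in\mathcal S$ and $a,b\in Z$, take the first $m$ queries at $s$ whose action lies in the cell $(1-\beta)a+\sigma\mathcal A+\alpha b$. Use the empirical law of their answers as the model at $(s,a,b)$. If $m=0$ or some cell has too few queries, return any policy.
> 3. Solve the resulting finite zero-sum Markov game, and let $\pi$ be the maximizer's optimal policy.
>
> **Return** $\hat\pi=\pi^+$.

Its guarantee needs no regularity beyond Assumption 1 (see proof in Appendix C.2).

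**Theorem 5.** *Let $\delta\in(0,1)$ and $\Lambda=\log\big(8n^2(3dn^3)^{2d}/\delta\big)$. With probability at least $1-\delta$, the output of Algorithm 1 satisfies*
$$v_\alpha^{\hat\pi}\ \ge\ U(\beta)-90\sqrt{\frac{|\mathcal S|H\Lambda}{n\sigma^d}}.$$

### 4.2 A Lower Bound and the Minimax Rate

Call an MDP *Lipschitz* if, for every $s$, both $r(s,\cdot)$ and $P(\cdot\mid s,\cdot)$ are $2$-Lipschitz in the action. Here actions carry the norm $\|\cdot\|_\infty$, and distributions carry the total variation distance.

The usual lower bound for continuous actions hides a narrow bump in a flat reward. In an NR-MDP such a bump is worth little, because the adversary pushes the action away from it. We add an action that penalizes the adversary for doing so, and we arrange for a single model to have this property at all $\alpha\le1/2$ (see proof in Appendix D.2).

**Theorem 6.** *Let $\mathcal A=[0,1]^d$, $|\mathcal S|\ge4$, $\gamma\ge1/2$ and $n\ge1$. There is a finite family of Lipschitz MDPs, not depending on $\alpha$, with the following property. For every $\alpha\in[0,1/2]$, every learner has expected loss at least*
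$$10^{-4}\min\{1,\ |\mathcal S|H/n\}^{1/(d+2)}$$
*on a uniformly random member of the family.*

For a class $\mathcal M$ of MDPs with common $\mathcal S,\mathcal A,\gamma$, define
$$R_n(\mathcal M)=\inf_{\text{learner}}\ \sup_{M\in\mathcal M,\ \rho}\ \int_0^1\mathbb E\big[L(\alpha)-v^{\hat\pi}_\alpha\big]\,d\alpha .$$
Theorems 5 and 6 determine this quantity up to a factor of order $(\log n)^{1/(d+2)}$ (see proof in Appendix C.3).

**Theorem 7.** *There are absolute constants $c,C>0$ such that, for $\mathcal A=[0,1]^d$, $|\mathcal S|\ge4$, $\gamma\ge1/2$ and $n\ge|\mathcal S|H$,*
$$c\Big(\frac{|\mathcal S|H}{n}\Big)^{\frac1{d+2}}\le R_n(\mathrm{Lipschitz})\le R_n(\mathrm{Borel})\le C\Big(\frac{|\mathcal S|H\log n}{n}\Big)^{\frac1{d+2}}.$$
*The upper bound holds for every finite $\mathcal S$, every $\mathcal A$ in Assumption 1, every $\gamma$ and all $n\ge2$. Moreover, for each fixed MDP and almost every $\alpha$, the same learner has expected loss $O\big((\log n/n)^{1/(d+2)}\big)$, with a constant depending on the MDP and on $\alpha$.*

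**Remark 1.** The queries of Algorithm 1 do not depend on $\alpha$ or $\beta$. One data set, collected with no adversary, can be reused for every robustness level.

### 4.3 Fixed Levels and the PR-MDP

If the model may be chosen after $\alpha$, no uniform rate is possible (see proof in Appendix D.3).

**Proposition 8.** *Let $\mathcal A=[0,1]^d$, $|\mathcal S|\ge4$ and $\gamma\ge1/2$. Let $0<\sigma=\beta-\alpha\le(1-\alpha)/21$ and $K=(\lfloor(1-\alpha)/\sigma\rfloor-1)^d$. For every learner there is a Borel MDP on which*
$$\mathbb E\big[L(\beta)-v_\alpha^{\hat\pi}\big]\ge10^{-4}\min\{1,\ |\mathcal S|HK/n\}^{1/2}.$$

In this range, and for fixed $d$ and $\alpha$, the error term of Theorem 5 is therefore optimal up to logarithms. Since $L(\alpha)\ge L(\beta)$, taking $\sigma$ small also shows that the worst-case expected loss at any fixed $\alpha<1$ is at least $10^{-4}$ for every $n$.

For the PR-MDP, averaging over $\alpha$ does not help (see proof in Appendix D.4).

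**Proposition 9.** *Define $R_n$ with the PR-MDP criterion in place of the NR-MDP criterion. For one-state MDPs with $\mathcal A=[0,1]$ and continuous rewards, $R_n\ge1/2$ for every $n$.*

## 5 Related Work

**Action Robust RL:** Tessler et al. (2019) derive the value of the NR-MDP from the theory of continuous stochastic games (Shapley, 1953; Maitra & Parthasarathy, 1970). Liu et al. (2023) obtain minimax sample bounds for episodic PR-MDPs with finitely many actions. We know of no earlier minimax rate for the NR-MDP, and of no existence theorem for it that assumes only measurability.

**Discontinuous Games:** General existence theorems restrict the discontinuities (Dasgupta & Maskin, 1986; Reny, 1999), or require semicontinuity in one player's action (Nowak, 1985). Finite grids can give a misleading limit (Aspect & Ewerhart, 2026). Ferguson and Melolidakis (1997) solve a particular family of betting games whose value exists in all but a few cases. The closest idea to Proposition 1 comes from games on compact groups, where either player can make the product of the two actions Haar distributed (Morrison, 2010). Our argument is a local version, in which the noise is paid for by a small change in $\alpha$. Our examples without a value embed the classical game of naming the larger integer.

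**Robust Supervised Learning:** Ashtiani et al. (2023) compare a learner with the optimum against a slightly stronger adversary, and they use random perturbations to do so. Bhattacharjee et al. (2023) choose the perturbation radius at random and exploit monotonicity of the optimal loss. The averaging step in Theorem 7 is their argument.

**Sample Complexity:** The exponent $1/(d+2)$ and the use of hidden bumps are familiar from Lipschitz bandits (Kleinberg et al., 2008). Krishnamurthy et al. (2020) avoid continuity assumptions by competing with smoothed policies, whereas Theorem 7 competes with all policies. Our proof of Theorem 5 uses the variance method of Azar et al. (2013) and the leave-one-out method of Agarwal et al. (2020). Zhang et al. (2020) applied both to finite Markov games.

## 6 Summary

With finite-dimensional actions, the NR-MDP needs no continuity in order to have a value, except at countably many robustness levels. Inequality (1) describes all possible value curves. With finitely many states and a cube of actions, the minimax loss averaged over $\alpha$ is the same for Borel and Lipschitz models, up to a logarithm.

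We have not determined whether this logarithm is needed. Our learning lower bounds concern the cube only. Algorithm 1 uses a net of size exponential in $d$, and its purpose is to establish the statistical rate.

## A The Dithered Game

### A.1 Discretization

For $Z\subset\mathcal A$, let $\operatorname{gap}_Z$ be the gap of Definition 1 with $\pi'$ and $\bar\pi'$ restricted to actions in $Z$.

**Lemma 10.** *Let $\eta\in(0,1]$. There is a set $Z\subset\mathcal A$, not depending on $r$ or $P$, such that $|Z|\le(3dH/(\sigma\eta))^d$ and $\operatorname{gap}\le\operatorname{gap}_Z+2\eta$ for every pair of policies.*

*Proof.* Use the norm whose unit ball is $\mathcal A-\mathcal A$. Put $\tau=\sigma\eta/(dH)\le1$, and let $Z$ be a maximal subset of $\mathcal A$ with pairwise distances greater than $\tau$. The balls of radius $\tau/2$ around its points are disjoint and lie in a ball of radius $1+\tau/2$. Hence $|Z|\le(3/\tau)^d$.

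Round one player's action to a nearest point of $Z$, breaking ties in a fixed order. This translates the law of the executed action by a vector $\sigma w$ with $\|w\|\le u:=\tau/\sigma\le1$. Write $w=u(p-p')$ with $p,p'\in\mathcal A$. By convexity,
$$(1-u)\mathcal A+up\ \subset\ \mathcal A\cap(\mathcal A+w).$$
The uniform laws on $\mathcal A$ and $\mathcal A+w$ are therefore within total variation distance $1-(1-u)^d\le du=\eta/H$.

Couple the rounded and unrounded trajectories. They differ by step $t$ with probability at most $(t+1)\eta/H$. Their returns thus differ by at most $(1-\gamma)\sum_t\gamma^t(t+1)\eta/H=\eta$. Apply this to each of $\pi'$ and $\bar\pi'$. ∎

### A.2 Proof of Theorem 2

Fix $\alpha<\beta$ and $\eta$, and take $Z$ from Lemma 10. Following Shapley (1953), define for Borel $v:\mathcal S\to[0,1]$
$$(Tv)(s)=\operatorname{val}\Big(\mathbb E_{s,a,b}\big[(1-\gamma)r(s,z)+\gamma v(s')\big]\Big)_{a,b\in Z}.$$
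The expectation is over one step of the dithered game, and $\operatorname{val}$ is the value of a matrix game.

The matrix entries are Borel in $s$, and $\operatorname{val}$ is $1$-Lipschitz in the maximum norm. So $T$ is a $\gamma$-contraction on the Borel functions from $\mathcal S$ to $[0,1]$, and it has a fixed point $v$.

At each state, let $\pi(s)$ and $\bar\pi(s)$ be the lexicographically smallest optimal mixed strategies of the matrix game defined by $v$. These are semialgebraic functions of the matrix, so $\pi$ and $\bar\pi$ are Borel. Iterating the one-step saddle inequalities gives
$$\tilde J(\pi',\bar\pi)\le\int v\,d\rho\le\tilde J(\pi,\bar\pi')$$
for all policies $\pi',\bar\pi'$ with actions in $Z$. Thus $\operatorname{gap}_Z(\pi,\bar\pi)=0$.

Proposition 1 and Lemma 10 now give $U(\beta)\le L(\alpha)+2\eta$. Letting $\eta\to0$ proves (1). By (1), the open intervals $(L(\alpha),U(\alpha))$ are pairwise disjoint subsets of $[0,1]$, which gives the remaining claims. ∎

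## B Examples

In an absorbing state with reward $f$, the normalized return is the payoff of the one-shot game $f(x+y)$, where $x=(1-\alpha)a$ and $y=\alpha b$.

### B.1 Proof of Theorem 3

**Decomposition.** Let $g=U_0-L_0$ and $D=\{\alpha:g(\alpha)>0\}$. The intervals $I_\alpha=(L_0(\alpha),U_0(\alpha))$ are disjoint. Hence $D$ is countable and $\lambda=\sum_\alpha g(\alpha)\le1$. Define
$$G^-(z)=\sum_{\beta>z}g(\beta),\qquad G^+(z)=\sum_{\beta\ge z}g(\beta),\qquad V=L_0-G^-.$$
By (1), we have three containments:

- The intervals $I_\beta$ with $\beta>\alpha$ lie in $[0,L_0(\alpha)]$. Thus $V\ge0$.
- Those with $\beta\le\alpha$ lie in $[L_0(\alpha),1]$. Thus $V\le1-\lambda$.
- Those with $\alpha<\beta\le\alpha'$ lie in $[L_0(\alpha'),L_0(\alpha)]$. Thus $V$ is nonincreasing.

Set $V(0)=1-\lambda$ and $V(1)=0$. The one-shot game $V(x+y)$ has the saddle point $x=0$, $y=\alpha$, with value $V(\alpha)$.

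Below we construct a Borel function $f:[0,1]\to[0,\lambda]$ whose game has lower value $G^-(\alpha)$ and upper value $G^+(\alpha)$. This suffices. Take two absorbing states with initial probabilities $1-\lambda$ and $\lambda$, and with rewards $V/(1-\lambda)$ and $f/\lambda$. A state of probability zero gets reward zero. The players act separately at the two states, so $L=V+G^-=L_0$ and $U=V+G^+=U_0$.

**Construction of $f$.** For $\alpha\in D$ and $j\ge1$, choose
$$0<t_{\alpha,j}<\min\{\alpha,1-\alpha\}/j$$
so that all these numbers are linearly independent over $\mathbb Q$ modulo the rational span of $D$. They can be chosen one at a time, since each choice must avoid only a countable set. The points $\alpha\pm t_{\alpha,j}$ are then distinct, and we call them *marked*. Set
$$f(\alpha+t_{\alpha,j})=G^+(\alpha),\qquad f(\alpha-t_{\alpha,j})=G^-(\alpha),$$
and let $f=G^-$ at all unmarked points.

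We claim that if $\alpha\in D$ and $z\ne\alpha$, then only finitely many of the points $z\pm t_{\alpha,j}$ are marked. Suppose that $z+e\,t_{\alpha,j}=\alpha'+e't_{\alpha',j'}$ with signs $e,e'$. Since $z\neq\alpha$, we have $(\alpha',j',e')\ne(\alpha,j,e)$. Modulo the span of $D$,
$$z\equiv e't_{\alpha',j'}-e\,t_{\alpha,j},$$
and the coefficient of $t_{\alpha,j}$ in this expansion is nonzero. The expansion of $z$ is unique and has finitely many terms, which proves the claim.

**Values of $f$.** Fix $\alpha\in(0,1)$ and a small $\delta>0$. We have $f=G^-$ almost everywhere. Taking $x$ uniform on $[0,\delta]$ therefore guarantees at least $G^-(\alpha+\delta)$, which tends to $G^-(\alpha)$ as $\delta\downarrow0$. Taking $y$ uniform on $[\alpha-\delta,\alpha]$ concedes at most $G^-(\alpha-\delta)$, which tends to $G^+(\alpha)$. Both values thus lie in $[G^-(\alpha),G^+(\alpha)]$. This settles the case $\alpha\notin D$.

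Now let $\alpha\in D$ and write $t_j=t_{\alpha,j}$. For every $y\in[0,\alpha]$ we have $f(t_j+y)\ge G^+(\alpha)$ for all large $j$. For $y=\alpha$ this is the definition of $f$. For $y<\alpha$, the point $t_j+y$ is eventually unmarked and smaller than $\alpha$. By Fatou's lemma, the replies $x=t_j$ earn at least $G^+(\alpha)$ in the limit against any law of $y$. So the upper value is $G^+(\alpha)$.

Likewise, for every $x\in[0,1-\alpha]$ we have $f(x+\alpha-t_j)\le G^-(\alpha)$ for all large $j$. For $x=0$ this is the definition. For $x>0$, the point is eventually unmarked and larger than $\alpha$. The replies $y=\alpha-t_j$ show that the lower value is $G^-(\alpha)$. ∎

### B.2 Proof of Proposition 4

**(i)** Let $\mathcal A=\{z\in\mathbb R^{\mathbb N}:\sum_i|z_i|\le1\}$ with the product topology. This set is compact, convex and metrizable. Let $r(z)=1$ if $\sum_{i\ge\ell}z_i>0$ for all sufficiently large $\ell$, and let $r(z)=0$ otherwise.

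Given the law of the agent's action $a$, choose $\ell_1<\ell_2<\cdots$ with
$$\Pr\Big(\sum_{i\ge\ell_j}|a_i|>4^{-j}\Big)\le2^{-j}.$$
By the Borel–Cantelli lemma, almost surely $\sum_{i\ge\ell_j}|a_i|\le4^{-j}$ for all large $j$.

Let $b=-\sum_{j\ge1}2^{-j}e_{\ell_{j+1}}$, where the $e_i$ are the coordinate vectors. For large $j$ and $\ell_j\le\ell<\ell_{j+1}$,
$$\sum_{i\ge\ell}z_i\le(1-\alpha)4^{-j}-\alpha2^{-j}<0.$$
Hence $L(\alpha)=0$. Exchanging the players and reversing the sign of the reply gives $U(\alpha)=1$.

**(ii)** Let $E\subset\mathbb R$ be a dense $G_\delta$ set of measure zero, and let $r=1-\mathbf 1_E$. The uniform policy guarantees $1$. Suppose that $\pi$ is concentrated on $\{a_1,a_2,\dots\}$. Each set $\{b\in[0,1]:(1-\alpha)a_i+\alpha b\in E\}$ is a dense $G_\delta$. By Baire's theorem some $b$ lies in all of them, and this $b$ yields reward $0$.

**(iii)** Let $r(z)=1-z$ for $z>0$, and let $r(0)=0$. An action $a>0$ guarantees $(1-\alpha)(1-a)$. Against $b=1$, every action $a$ earns exactly $(1-\alpha)(1-a)$. So the value is $1-\alpha$, and a policy attaining it must play $a=0$ almost surely. That policy earns $0$ against $b=0$. ∎

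## C Upper Bounds

### C.1 A Variance Lemma

**Lemma 11.** *Consider a Markov chain on a finite set $\mathcal S$, in which state $s$ produces a random pair $(R,s')$ with $R\in[0,1]$. Let $J$ be its normalized return from $\rho$. For $v\in[0,1]^{\mathcal S}$ and $0\le\kappa\le1/H$, put*
$$Y=(1-\gamma)R+\gamma v(s'),\qquad e(s)=\sqrt{\kappa\operatorname{Var}_sY}+\kappa.$$
*If $v(s)\le\mathbb E_sY+e(s)$ for all $s$, then $\rho v-J\le11\sqrt{\kappa H}$. If $v(s)\ge\mathbb E_sY-e(s)$ for all $s$, then $J-\rho v\le11\sqrt{\kappa H}$.*

*Proof.* The second claim follows from the first on replacing $(R,v)$ by $(1-R,1-v)$.

Let $Q$ be the transition matrix, and let $\omega=(1-\gamma)\sum_t\gamma^t\rho Q^t$. Then $\omega(\phi-\gamma Q\phi)=(1-\gamma)\rho\phi$ for every $\phi$. Taking $\phi=v$ gives $\rho v-J\le H\bar e$, where $\bar e=\omega e$.

We have $v-\gamma Qv\le1/H+e$ and $0\le v+\gamma Qv\le2$. Hence, at each state,
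$$\gamma^2\operatorname{Var}_s v(s')\le\gamma Q(v^2)-(\gamma Qv)^2\le\big(\gamma Q(v^2)-v^2\big)+2(1/H+e).$$
Taking $\phi=v^2$ shows that the first term on the right has nonpositive $\omega$-average. Since $\operatorname{Var}_sY\le2/H+2\gamma^2\operatorname{Var}_sv(s')$, the $\omega$-average of $\operatorname{Var}_sY$ is at most $6/H+4\bar e$. By Jensen's inequality,
$$\bar e\le\sqrt{6\kappa/H}+2\sqrt{\kappa\bar e}+\kappa\le\sqrt{6\kappa/H}+\bar e/2+3\kappa.$$
Thus $H\bar e\le5\sqrt{\kappa H}+6\kappa H\le11\sqrt{\kappa H}$. ∎

### C.2 Proof of Theorem 5

Let $\Delta=|\mathcal S|H\Lambda/(n\sigma^d)$. The claim is trivial if $\Delta>1/16$, so assume $\Delta\le1/16$. Then $|\mathcal S|$, $H$ and $1/\sigma$ are all at most $n$. It follows that $|Z|\le(3dn^3)^d$ and
$$m\ge\frac{N\sigma^d}2\ge\frac{n\sigma^d}{4|\mathcal S|}=\frac{H\Lambda}{4\Delta}\ge4H\Lambda.$$
Put $\kappa=4\Lambda/m$, so that $\kappa H\le16\Delta\le1$.

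**Samples.** Every cell lies in $\mathcal A$ and has relative volume $\sigma^d$. By the Chernoff bound, it receives fewer than $m$ queries with probability at most $e^{-N\sigma^d/8}\le e^{-\Lambda}$. So all cells at all states receive enough queries with probability at least $1-\delta/2$.

For the analysis, extend the queries at each state to an infinite independent sequence, and build the empirical game from these sequences. On the event above, this is the game that the algorithm builds. For fixed $(s,a,b)$, the $m$ answers $(R,s')$ are independent draws from the dithered game. They are also independent of the data at the other states.

Let $\hat T$ be the Shapley operator of the empirical game and $\hat v$ its fixed point. Let $\pi,\bar\pi$ be optimal strategies in the corresponding matrix games.

**Concentration.** For $s\in\mathcal S$ and $u\in[0,1]$, replace coordinate $s$ of $\hat T$ by the constant $u$. Let $\hat v^{s,u}\in[0,1]^{\mathcal S}$ be the fixed point of this operator. It is independent of the data at $s$, and $\hat v^{s,\hat v(s)}=\hat v$. Moreover,
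$$\|\hat v^{s,u}-\hat v^{s,u'}\|_\infty\le\max\big\{|u-u'|,\ \gamma\|\hat v^{s,u}-\hat v^{s,u'}\|_\infty\big\},$$
so $\hat v^{s,u}$ is $1$-Lipschitz in $u$.

Apply Bernstein's inequality to $Y_u=(1-\gamma)R+\gamma\hat v^{s,u}(s')$, for all $(s,a,b)$ and all $u\in\{0,1/n,\dots,1\}$. Except with probability $2|\mathcal S||Z|^2(n+1)e^{-\Lambda}\le\delta/2$, the empirical and true means satisfy
$$\big|(\hat{\mathbb E}_{s,a,b}-\mathbb E_{s,a,b})Y_u\big|\le\sqrt{\frac{2\Lambda\operatorname{Var}_{s,a,b}Y_u}{m}}+\frac{2\Lambda}{3m}.$$

Let $Y=(1-\gamma)R+\gamma\hat v(s')$, and take the grid point $u$ nearest to $\hat v(s)$. Then $|Y-Y_u|\le1/n\le1/m$. Replacing $Y_u$ by $Y$ changes the left side by at most $2/m$ and the standard deviation by at most $1/m$. Since $2\Lambda\le m$ and $\Lambda\ge1$, we obtain
$$\big|(\hat{\mathbb E}_{s,a,b}-\mathbb E_{s,a,b})Y\big|\le\sqrt{\kappa\operatorname{Var}_{s,a,b}Y}+\kappa\qquad\text{for all }s,a,b.\tag{2}$$

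**Conclusion.** Let $\bar\pi'$ be any policy with actions in $Z$. By optimality of $\pi$, the average of $\hat{\mathbb E}_{s,a,b}Y$ over $a\sim\pi(s)$ and $b\sim\bar\pi'(s)$ is at least $\hat v(s)$. Average (2) in the same way, and use Jensen's inequality and the law of total variance. For the true dithered chain under $(\pi,\bar\pi')$, this gives
$$\hat v(s)\le\mathbb E_sY+\sqrt{\kappa\operatorname{Var}_sY}+\kappa.$$
Lemma 11 yields $\tilde J(\pi,\bar\pi')\ge\rho\hat v-44\sqrt\Delta$. Symmetrically, $\tilde J(\pi',\bar\pi)\le\rho\hat v+44\sqrt\Delta$ for every $\pi'$ with actions in $Z$.

By Proposition 1 and Lemma 10,
$$U(\beta)-v_\alpha^{\pi^+}\le88\sqrt\Delta+2/n\le90\sqrt\Delta.\qquad∎$$

### C.3 Proof of Theorem 7

The lower bound follows by integrating Theorem 6 over $\alpha\in[0,1/2]$. This is valid because the family in that theorem does not depend on $\alpha$.

For the upper bound, take $\delta=1/n$ and $\sigma=(|\mathcal S|H\Lambda/n)^{1/(d+2)}\ge1/n$. We show that the averaged loss is at most $92\sigma$, and we may assume $\sigma<1$.

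For $\alpha\le1-\sigma$, run Algorithm 1 with $\beta=\alpha+\sigma$. The square root in Theorem 5 equals $\sigma$, so
$$\mathbb E\big[L(\alpha)-v_\alpha^{\hat\pi}\big]\le L(\alpha)-L(\alpha+\sigma)+91\sigma.\tag{3}$$
For larger $\alpha$, output any policy. Its loss is at most $L(\alpha)$. The integral of the expected loss is therefore at most
$$\int_0^1L-\int_\sigma^1L+91\sigma\le92\sigma.$$
Finally, $\Lambda=O(d^2\log n)$ with an absolute constant, and $d^{2/(d+2)}$ is bounded.

The function $L$ is monotone by Theorem 2, so it has a finite derivative at almost every $\alpha$. At such a point, the right side of (3) is $O(\sigma)$ as $n\to\infty$. ∎

## D Lower Bounds

### D.1 Preliminaries

Let $k=|\mathcal S|-3\ge|\mathcal S|/4$. The states are $1,\dots,k$ together with three absorbing states called *good*, *bad* and *reference*. The absorbing states have rewards $1$, $0$ and $1-z_1$, respectively. The initial distribution is uniform on $\{1,\dots,k\}$.

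At a state $i\le k$ the reward is $0$, and the process stays in place with probability $\gamma$. Otherwise it moves to the good, reference or bad state, with conditional probabilities $p_i(z)$, $q(z)$ and $1-p_i(z)-q(z)$.

Fix a pair of policies, and let $v_{\rm ref}$ be the normalized return from the reference state. The return from state $i$ satisfies $v_i=\gamma^2v_i+\gamma(1-\gamma)\mathbb E[p_i(z)+v_{\rm ref}\,q(z)]$. Hence
$$v_i=\Gamma\,\mathbb E\big[p_i(z)+v_{\rm ref}\,q(z)\big],\qquad\Gamma=\frac\gamma{1+\gamma}\ge\frac13.\tag{4}$$

Our families are indexed by $\theta\in\{0,\dots,K\}^k$ and use disjoint Borel sets $B_1,\dots,B_K\subset\mathcal A$. Write $\mathbf 1=(1,\dots,1)$. For the learner's output, let
$$w_{ij}=\hat\pi\big(\{a:(1-\alpha)a+\alpha\mathbf 1\in B_j\}\mid i\big),\qquad\bar w=\frac1k\sum_{i=1}^k w_{i,\theta_i}.$$

**Lemma 12.** *Suppose that changing $\theta_i$ from $0$ to $j$ affects only the answers to queries $(i,z)$ with $z\in B_j$. Suppose also that each such answer satisfies $\mathrm{KL}(\text{old}\,\|\,\text{new})\le\chi$. If $K\ge20$ and $\chi n\le kK/4000$, then $\mathbb E\bar w\le3/20$ for $\theta$ uniform on $\{1,\dots,K\}^k$.*

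*Proof.* Let $n_i$ be the number of queries at state $i$. Put $n_*=20n/k$ and $W_{ij}=w_{ij}\mathbf 1\{n_i\le n_*\}$. At most $k/20$ states have $n_i>n_*$, so
$$\bar w\le\frac1{20}+\frac1k\sum_iW_{i,\theta_i}.$$

Fix $i$ and the other coordinates of $\theta$. Abort the learner just before it would exceed $n_*$ queries at $i$. Each $W_{ij}$ is a function of this truncated run. Let $\mathbb P_j$ be the law of the run when $\theta_i=j$, and let $n_{ij}$ count its queries in $\{i\}\times B_j$.

The chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le\chi\,\mathbb E_0n_{ij}$. Also $\sum_jn_{ij}\le n_*$ and $\sum_jW_{ij}\le1$. By Pinsker's and Jensen's inequalities,
$$\frac1K\sum_{j=1}^K\mathbb E_jW_{ij}\le\frac1K+\sqrt{\frac{\chi n_*}{2K}}\le\frac1{20}+\frac1{20}.$$
Averaging over $i$ and the other coordinates completes the proof. ∎

### D.2 Proof of Theorem 6

**The family.** Let
$$\varepsilon=\tfrac1{160}\min\{1,|\mathcal S|H/n\}^{1/(d+2)},\qquad K=\lfloor1/(8\varepsilon)\rfloor^d\ge\max\{20,(16\varepsilon)^{-d}\}.$$
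Choose disjoint open $\|\cdot\|_\infty$-balls $B_1,\dots,B_K\subset[3/4,1]^d$ of radius $\varepsilon$, with centers $c_j$. Put $\varphi_j(z)=(\varepsilon-\|z-c_j\|_\infty)_+$ and $\varphi_0=0$.

Write $t=\min_\ell z_\ell$, and let $\psi(t)$ be $4t-2$ clipped to $[0,1]$. Define
$$q(z)=\frac{\psi(t)}2,\qquad p_i(z)=\frac14+\frac{1-\psi(t)}2\max\Big\{1-t,\frac12\Big\}+\varphi_{\theta_i}(z).$$
Both functions are nonnegative and $2$-Lipschitz, and $p_i+q\le3/4+\varepsilon$. The kernel is therefore $4(1-\gamma)$-Lipschitz in total variation. Since $\gamma\ge1/2$, these MDPs are Lipschitz. They do not depend on $\alpha$.

On $B_j$, the good, reference and bad states have conditional probabilities $\frac14+\varphi$, $\frac12$ and $\frac14-\varphi$, where $\varphi=\varphi_{\theta_i}(z)$. The divergence in Lemma 12 is thus
$$-\frac1{4H}\log\big(1-16\varphi_j(z)^2\big)\le\frac{8\varepsilon^2}{H}=:\chi.$$
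The lemma applies, because
$$\frac{\chi n}{kK}\le\frac{(16\varepsilon)^{d+2}\,n}{32Hk}\le\frac{10^{-3}|\mathcal S|}{32k}\le\frac1{8000}.$$

**The effective payoff.** Fix $\alpha\in[0,1/2]$, and let
$$F_i(z)=p_i(z)+(1-\alpha)q(z)=\tfrac14+\tfrac12h(t)+\varphi_{\theta_i}(z).$$
Here $h(t)=1-t$ on $[0,1/2]$. On $[1/2,3/4]$, $h$ goes linearly from $1/2$ to $1-\alpha$. On $[3/4,1]$, it equals $1-\alpha$.

Thus $h$ is $2$-Lipschitz, and $h\le1-\alpha$ on $[\alpha,1]$. Put $F_*=\frac14+\frac{1-\alpha}2$. Then $F_i$ is $2$-Lipschitz and $F_i(c_{\theta_i})=F_*+\varepsilon$.

**A good policy.** At the reference state play $a=0$, which guarantees $v_{\rm ref}\ge1-\alpha$. At state $i$, play $a=0$ with probability $4/5$. Otherwise play $a=(c_{\theta_i}-\alpha\mathbf 1)/(1-\alpha)$, which lies in $\mathcal A$.

Let $y=\alpha b$ be the adversary's contribution, and put $u=\|\alpha\mathbf 1-y\|_\infty=\alpha-\min_\ell y_\ell$. The first action gives $z=y$, where $F_i=F_*+u/2$. The second gives a point at distance $u$ from $c_{\theta_i}$, where $F_i\ge F_*+\varepsilon-2u$. So for every $y$,
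$$\mathbb EF_i\ge F_*+\frac45\cdot\frac u2+\frac15(\varepsilon-2u)=F_*+\frac\varepsilon5.$$
By (4), $L(\alpha)\ge\Gamma(F_*+\varepsilon/5)$.

**The learner's policy.** Let the adversary play $b=\mathbf 1$ everywhere. Then $v_{\rm ref}\le1-\alpha$ and $t\ge\alpha$, so $F_i(z)\le F_*+\varepsilon\mathbf 1\{z\in B_{\theta_i}\}$. By (4), $v_\alpha^{\hat\pi}\le\Gamma(F_*+\varepsilon\bar w)$.

By Lemma 12, the expected loss is at least
$$\frac\varepsilon3\Big(\frac15-\frac3{20}\Big)=\frac\varepsilon{60}\ge10^{-4}\min\{1,|\mathcal S|H/n\}^{1/(d+2)}.\qquad∎$$

### D.3 Proof of Proposition 8

The cube $[\alpha,1]^d$ contains $K\ge20$ disjoint closed cubes $B_j=c_j+[0,\sigma]^d$. Put $B_0=\emptyset$ and $\varepsilon=\frac1{400}\min\{1,|\mathcal S|HK/n\}^{1/2}$. Let $q=0$ and
$$p_i(z)=\tfrac14+\tfrac14\mathbf 1\{\min_\ell z_\ell<\alpha\}+\varepsilon\mathbf 1\{z\in B_{\theta_i}\}.$$
We have $\mathrm{KL}\big(\mathrm{Ber}(\frac14)\,\|\,\mathrm{Ber}(\frac14+\varepsilon)\big)\le16\varepsilon^2/3$. Lemma 12 therefore applies with $\chi=8\varepsilon^2/H$, since $\chi n/(kK)\le1/5000$.

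At level $\beta$, let the agent's contribution $(1-\beta)a$ be $0$ or $c_{\theta_i}-\alpha\mathbf 1$, each with probability $1/2$. Both points lie in $[0,1-\beta]^d$. Let $y\in[0,\beta]^d$ be the adversary's contribution.

- If $\min_\ell y_\ell<\alpha$, the first choice gives $p_i=1/2$.
- Otherwise $y\in[\alpha,\beta]^d$, and the second choice lands in $B_{\theta_i}$.

Since $p_i\ge1/4$ everywhere, (4) gives $L(\beta)\ge\Gamma(\frac14+\frac\varepsilon2)$.

At level $\alpha$, the adversary $b=\mathbf 1$ gives $v^{\hat\pi}_\alpha\le\Gamma(\frac14+\varepsilon\bar w)$. For uniform $\theta$, the expected difference is at least $\frac\varepsilon3(\frac12-\frac3{20})\ge\varepsilon/10$. Some $\theta$ therefore satisfies the stated bound. ∎

### D.4 Proof of Proposition 9

Divide $[0,1]$ into $K$ equal intervals. Let $r_j$ be a continuous tent of height $1$ that vanishes outside the interior of interval $j$. The adversary can always choose an action of reward $0$. So the PR-MDP value of a policy $\pi$ is $(1-\alpha)\mathbb E_\pi r_j$, and the optimal value is $1-\alpha$.

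Fix $\alpha$ and the learner's seed, and run the learner on the zero reward. Its queries meet the interiors of at most $n$ intervals. For every other $j$, its run on $r_j$ is identical to this run. Since $\sum_jr_j\le1$, the average over $j$ of the value it achieves on $r_j$ is at most $(1-\alpha)(n+1)/K$.

Averaging over the seed and integrating over $\alpha$ gives $R_n\ge\frac12\big(1-\frac{n+1}K\big)$. Letting $K\to\infty$ completes the proof. ∎
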